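# On the VC Dimension of the Choquet Integral: A Short Proof and the Exact Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing a discrete Choquet integral with a threshold gives a monotone binary classifier. Hüllermeier and Fallah Tehrani proved that, for $m$ attributes, these classifiers have VC dimension $\Omega(2^m/\sqrt m)$. We give a proof of a few lines that uses only the definitions. It needs no antichains, no Möbius transform and no estimate of binomial coefficients. It also yields the stronger bound $2^m-1$, which we show to be exact.

## 1 Introduction

The Choquet integral offers a way to model interacting attributes while keeping a prediction monotone in each of them. Its underlying measure has exponentially many values, but these are tied together by monotonicity constraints. How much flexibility is left to a classifier built from it?

Hüllermeier and Fallah Tehrani [1] showed that the VC dimension of such classifiers is $\Omega(2^m/\sqrt m)$ and at most $2^m$, and asked whether the lower bound can be improved. They shatter the antichain of binary vectors with $\lfloor m/2\rfloor$ ones. For this purpose, they specify a measure through its Möbius transform, treat the all-negative labeling separately, and estimate the size of the antichain by Stirling's formula. Abbaszadeh and Hüllermeier [2] later used the antichain approach for the Sugeno integral. Basu and Echenique [3] studied the VC dimension in the related setting of Choquet expected utility preferences.

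We know of no earlier proof of the theorem in [1] other than the antichain argument. That argument can be trimmed to the familiar one for monotone Boolean functions, which avoids the Möbius transform. Even then, it has to estimate the central binomial coefficient, since the pigeonhole principle gives only $2^m/(m+1)$.

Our proof keeps from [1] the idea of indexing instances by sets of attributes. However, it uses *all* nonempty sets and divides each indicator vector by the size of its set. The measure of a set is then its size plus its label, up to normalization. One formula covers every labeling, and nothing remains to be estimated. Making a set function monotone by adding a multiple of the cardinality is a folklore device. To our knowledge, its use with rescaled indicator vectors and the resulting value $2^m-1$ are new.

Sections 2, 3 and 4 define the integral, the classifiers and the VC dimension. Section 5 contains the proof, followed by remarks on the upper bound, binary attributes and $k$-additive measures. Section 6 concludes.

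## 2 The Discrete Choquet Integral

### 2.1 Non-Additive Measures

Let $X=\{1,\dots,m\}$, with $m\ge1$, index the attributes. A *fuzzy measure* is a map $\mu:2^X\to[0,1]$ such that $\mu(\emptyset)=0$, $\mu(X)=1$, and $\mu(A)\le\mu(B)$ whenever $A\subseteq B$.

### 2.2 The Choquet Integral

Given $\boldsymbol x\in\mathbb R_+^m$, sort its coordinates as $x_{(1)}\le\dots\le x_{(m)}$, and put $x_{(0)}=0$ and $A_{(i)}=\{(i),\dots,(m)\}$. The Choquet integral of $\boldsymbol x$ is

$$
\mathcal C_\mu(\boldsymbol x)=\sum_{i=1}^m\big(x_{(i)}-x_{(i-1)}\big)\,\mu(A_{(i)}).
$$

Write $\mathbf 1_A$ for the indicator vector of a nonempty set $A\subseteq X$. For $t>0$, the sorted coordinates of $t\mathbf 1_A$ jump only once, from $0$ to $t$, at the index $i$ with $A_{(i)}=A$. Hence

$$
\mathcal C_\mu(t\mathbf 1_A)=t\,\mu(A). \tag{1}
$$

## 3 The Choquet Integral as a Tool for Classification

As in [1], the model class $\mathcal H$ consists of the classifiers

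$$
\boldsymbol x\mapsto\mathbb I\big(\mathcal C_\mu(\boldsymbol x)>\beta\big),
$$

where $\mu$ ranges over all fuzzy measures and $\beta$ over $[0,1]$. Here $\mathbb I$ equals $1$ if its argument is true and $0$ otherwise. All results below hold whether the instance space is $\mathbb R_+^m$ or the normalized cube $[0,1]^m$.

## 4 The VC Dimension

**Definition 1.** *A model class* shatters *a set $\mathcal D$ of instances if every labeling $\mathcal D\to\{0,1\}$ is produced by one of its classifiers. Its* VC dimension *is the largest size of a set that it shatters.*

## 5 The VC Dimension of the Choquet Integral

**Theorem 1.** *For every $m\ge1$, we have $VC(\mathcal H)\ge 2^m-1$. In particular, $VC(\mathcal H)=\Omega(2^m/\sqrt m)$.*

*Proof.* We shatter the $2^m-1$ distinct instances

$$
\boldsymbol x_A=\frac{\mathbf 1_A}{|A|}\in[0,1]^m,\qquad \emptyset\ne A\subseteq X.
$$

Given any labels $y(A)\in\{0,1\}$ for them, put $y(\emptyset)=0$ and define

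$$
\beta=\frac1{m+y(X)},\qquad \mu(A)=\beta\,\big(|A|+y(A)\big). \tag{2}
$$

Then $0<\beta\le1$, $\mu(\emptyset)=0$ and $\mu(X)=1$. Moreover, $\mu$ is monotone, because $A\subsetneq B$ implies $|A|+y(A)\le|A|+1\le|B|\le |B|+y(B)$. By (1),

$$
\mathcal C_\mu(\boldsymbol x_A)=\frac{\mu(A)}{|A|}=\beta+\frac{\beta\,y(A)}{|A|},
$$

which exceeds $\beta$ exactly when $y(A)=1$. $\square$

This completes the proof of the main theorem of [1]. The remarks below are supplements to it.

*Remark 1.* The bound is exact:

$$
VC(\mathcal H)=2^m-1.
$$

To see this, recall that every set function $f:2^X\to\mathbb R$ has a unique *Möbius transform* $\boldsymbol m_f$ satisfying $f(B)=\sum_{T\subseteq B}\boldsymbol m_f(T)$ for all $B$. A standard identity (see [1, Eq. (5)]) states that

$$
\mathcal C_\mu(\boldsymbol x)=\sum_{\emptyset\ne T\subseteq X}\boldsymbol m_\mu(T)\,\min_{i\in T}x_i. \tag{3}
$$

As observed in [1], the integral is thus a linear function of $d=2^m-1$ features of $\boldsymbol x$. We apply the classical linear dependence argument (cf. [4]), using $\beta\ge0$ to save one dimension.

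The feature vectors of any $d+1$ instances $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(d+1)}$ are linearly dependent. So there are reals $\lambda_j$, not all zero, with $\sum_j\lambda_j\,\mathcal C_\mu(\boldsymbol x^{(j)})=0$ for every $\mu$. Changing all signs if necessary, assume $\sum_j\lambda_j\ge0$. Then some $\lambda_j$ is positive. Suppose a classifier assigns the label $1$ precisely to the instances with $\lambda_j>0$. Every term $\lambda_j(\mathcal C_\mu(\boldsymbol x^{(j)})-\beta)$ is then nonnegative, and at least one is positive. This gives the contradiction

$$
0<\sum_j\lambda_j\big(\mathcal C_\mu(\boldsymbol x^{(j)})-\beta\big)=-\beta\sum_j\lambda_j\le0.
$$

Hence no $d+1$ instances are shattered.

*Remark 2.* The bound in [1] holds even for binary attributes, and (2) recovers this as well. Fix $1\le q\le m$. For $|A|=q$, we have $\mathcal C_\mu(\mathbf 1_A)=q\beta+\beta y(A)$. The same measures, used with the threshold $q\beta\le1$, therefore shatter the $\binom mq$ binary vectors with $q$ ones.

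Binary data cannot give more than the best choice of $q$. Indeed, if $A\subsetneq B$, no classifier in $\mathcal H$ accepts $\mathbf 1_A$ and rejects $\mathbf 1_B$. By Sperner's theorem [5], a family of subsets of $X$ in which no member contains another has size at most $\binom m{\lfloor m/2\rfloor}$. The factor of order $\sqrt m$ lost in [1] is thus caused by the restriction to binary instances.

*Remark 3.* For $1\le k\le m$, let $\mathcal H_k\subseteq\mathcal H$ be the class given by measures that are at most $k$-additive, meaning that $\boldsymbol m_\mu(T)=0$ for $|T|>k$. The lower bound $\binom mk$ stated in [1] can be sharpened to

$$
VC(\mathcal H_k)=\sum_{j=1}^k\binom mj. \tag{4}
$$

The upper bound follows as in Remark 1, since only this many features remain in (3).

For the lower bound, let labels $y(A)$ be given for the instances $\boldsymbol x_A$ with $1\le|A|\le k$. Put $y=0$ on all other sets, and define

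$$
g(B)=\varepsilon\sum_{T\subseteq B,\ |T|\le k}\boldsymbol m_y(T),
$$

where $\varepsilon>0$ is so small that $|g|\le\frac12$ everywhere. Then $g(A)=\varepsilon y(A)$ for $|A|\le k$. The function $\nu(A)=|A|+g(A)$ is monotone, because $A\subsetneq B$ implies

$$
\nu(A)\le|A|+\tfrac12\le|B|-\tfrac12\le\nu(B).
$$

Also, $\nu(\emptyset)=0$ and $\nu(X)\ge\nu(\{1\})\ge1$. The Möbius transform of the cardinality is supported on singletons, and that of $g$ on sets of size at most $k$. Hence $\beta=1/\nu(X)$ and $\mu=\beta\nu$ define a classifier in $\mathcal H_k$. For $1\le|A|\le k$, identity (1) gives $\mathcal C_\mu(\boldsymbol x_A)=\beta+\beta\varepsilon y(A)/|A|$. This classifier therefore produces the given labels, which proves (4).

## 6 Concluding Remarks

A Choquet threshold classifier has $2^m-1$ parameters, namely the threshold and $2^m-2$ values of the measure. Its VC dimension equals this number, so the monotonicity constraints do not lower it at all. The reason is visible in (2): cardinality increases by at least one along every strict inclusion, which leaves room to store an arbitrary bit at every nonempty set. This closes the gap between the two bounds in [1].
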